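\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks[4]

\newcommand{\dd}[1]{\,\mathrm{d}{#1}}
\newcommand{\III}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A characterisation of probabilistic criteria of efficiency for conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk et al.\ found four criteria of efficiency whose optimal conformity measures,
  in an idealised setting, are exactly the refinements of conditional probability.
  We determine all such criteria among averages of bounded piecewise continuous losses
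  that ignore labels with p-value zero.
  For a fixed label space we give a necessary and sufficient condition
  for conditional probability to be optimal.
  With $K$ labels and any one significance level below $1-1/K$,
  the size of the prediction set is essentially the only loss on prediction sets that satisfies it.
  We also solve the corresponding problem for label-conditional prediction.
\end{abstract}

\section{Introduction}

A conformal predictor makes errors at a prescribed rate whichever conformity measure it is built on.
Conformity measures are therefore chosen for their efficiency, and this requires a criterion.
Vovk, Nouretdinov, Fedorova, Petej, and Gammerman \cite{VNFPG} proposed to judge a criterion
by the conformity measures that optimise it when the distribution of the data is known.
They call the criterion \emph{probabilistic}
if the conditional probability of the label given the object is always one of them
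(the term used in \cite{ALRW} is ``conditionally proper'').
Their main result (\cite{VNFPG}, Theorem~1; see also \cite{VPF}) concerns four criteria:
the sum of the p-values, the size of the prediction set,
and the versions of these two that leave out the true label.
For each of the four, the optimal conformity measures
are exactly the refinements of conditional probability.
They also show that six other criteria are not probabilistic.

This result has been complemented in three ways:
\begin{itemize}
\item
  The p-values may be transformed before they are summed,
  by a continuously differentiable strictly increasing function
  (\cite{VNFPG}, Section~4; \cite{ALRW}, Remark~3.15)
  or by the logarithm (\cite{Vovk2026}, Proposition~1).
\item
  Conditional probability minimises expected size in other settings.
  Sadinle et al.\ \cite{SLW} treat set-valued classifiers with continuous objects,
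  Hoff \cite{Hoff} gives a Bayesian version for finite samples,
  and Tibshirani et al.\ \cite{TBR} prove optimality, at every sample size,
  among all predictors that are valid under exchangeability.
\item
  Conformity measures have been derived for other objectives,
  such as a combination of size and the probability of a multiple prediction \cite{WSD}.
\end{itemize}
All these results start from a given criterion.
To our knowledge, the class of probabilistic criteria has not been described.
This paper provides such a description,
a counterpart of the representations of proper scoring rules
due to Savage \cite{Savage} and Schervish \cite{Schervish}.

We allow a criterion to average any bounded piecewise continuous function
of the p-values and the observed label (Sections~\ref{sec:criteria} and~\ref{sec:idealised}).
No symmetry, monotonicity, or differentiability is assumed.
In Section~\ref{sec:probabilistic} we consider criteria that, like all ten in \cite{VNFPG},
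are unaffected by adding a label with p-value zero.
Theorem~\ref{thm:main} says exactly which of them satisfy the conclusion of Theorem~1 in \cite{VNFPG},
and so contains that theorem.
In Section~\ref{sec:fixed} we drop the assumption about adding labels
and characterise the probabilistic criteria for each fixed label space;
the proofs of the two theorems of that section are in Section~\ref{sec:proofs}.
Section~\ref{sec:lc} treats label-conditional prediction,
and Section~\ref{sec:conclusion} lists what remains open.

As in \cite{VNFPG}, we work with classification, smoothed p-values, and the idealised setting.
The sufficiency of our conditions comes from the Neyman--Pearson argument of \cite{VNFPG} and \cite{SLW}.
The main work is in proving their necessity.
It rests on exchanging conformity scores between examples of equal probability,
an idea modelled on cyclical monotonicity in optimal transport (see \cite{Villani}, Chapter~5).

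\section{Criteria of Efficiency Defined by Losses}
\label{sec:criteria}

The label space is $\mathbf{Y}=\{1,\ldots,K\}$, where $K\ge2$.
A system of p-values is a point $p\in[0,1]^K$,
and its prediction set at significance level $\epsilon\in(0,1)$ is
$\Gamma^\epsilon(p):=\{j\mid p_j>\epsilon\}$.
We write $e_1,\ldots,e_K$ for the standard basis of $\mathbb{R}^K$.

\subsection{Losses and criteria}

A finite set $J=\{\epsilon_1<\cdots<\epsilon_m\}\subseteq(0,1)$, possibly empty,
divides $[0,1]$ into the intervals $[0,\epsilon_1],(\epsilon_1,\epsilon_2],\ldots,(\epsilon_m,1]$.
Products of $K$ such intervals are \emph{cells}.
A \emph{loss} is a bounded function $L:[0,1]^K\times\mathbf{Y}\to\mathbb{R}$
such that, for some $J$, the restriction of each $L(\cdot,y)$ to each cell is continuous.
The second argument is the observed label,
and $L(p)$ stands for the vector $(L(p,y))_{y\in\mathbf{Y}}$.
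A point $p$ is \emph{regular} if it has no coordinate in $J$; the loss is continuous at such points.

A loss is \emph{prior} if it does not depend on $y$.
It is a \emph{set loss at level $\epsilon$} if $L(p,y)=\lambda(\Gamma^\epsilon(p),y)$,
where $\lambda:2^{\mathbf{Y}}\times\mathbf{Y}\to\mathbb{R}$ may be arbitrary.
A \emph{criterion} is a non-empty set of losses, all of which are to be small on average;
a single loss is regarded as a criterion.

Table~\ref{tab:criteria} shows the ten criteria of \cite{VNFPG} in this form.
Those on the right consist of one set loss for each $\epsilon$.
(In \cite{VNFPG}, U, F, M, and E also have rules for breaking ties.
Such rules only shrink the set of optimal conformity measures,
so our necessary conditions apply to those versions too.)

\begin{table}[tb]
\caption{The criteria of \cite{VNFPG} as losses, with $\Gamma=\Gamma^\epsilon(p)$;
  the additive ones are in the first two rows}
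\label{tab:criteria}
\begin{center}
\begin{tabular}{ll|ll}
  \hline
  \multicolumn{2}{c|}{\textbf{$\epsilon$-free}} & \multicolumn{2}{c}{\textbf{$\epsilon$-dependent}}\\
  \hline\hline
  S & $\sum_j p_j$ & N & $|\Gamma|$\\
  OF & $\sum_{j\ne y}p_j$ & OE & $|\Gamma\setminus\{y\}|$\\
  \hline
  U & $\min_k\max_{j\ne k}p_j$ & M & $\III_{\{|\Gamma|>1\}}$\\
  F & $\sum_j p_j-\max_j p_j$ & E & $(|\Gamma|-1)^+$\\
  OU & $\max_{j\ne y}p_j$ & OM & $\III_{\{\Gamma\setminus\{y\}\ne\emptyset\}}$\\
  \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Additive and stable losses}

A loss is \emph{additive} if
\begin{equation}\label{eq:additive}
  L(p,y)=\sum_{j\in\mathbf{Y}}\phi(p_j)+\psi(p_y)+c_y
\end{equation}
for some functions $\phi,\psi$ and constants $c_y$.
We normalise so that $\phi(0)=\psi(0)=0$, and then
\begin{equation}\label{eq:part}
  c_y=L(0,y),\qquad
  \phi(s)=L(se_1,2)-c_2,\qquad
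  \psi(s)=L(se_1,1)-c_1-\phi(s).
\end{equation}
For an arbitrary loss $L$ we take \eqref{eq:part} as the definition of $c_y$, $\phi$, and $\psi$.
The right-hand side of \eqref{eq:additive} is then a loss $L^0$, the \emph{additive part} of $L$.
We call $\phi$ the \emph{generator} of $L$ and $R:=L-L^0$ its \emph{remainder}.

The generator is left-continuous on $(0,1]$ and continuous at $0$.
If it is nondecreasing, it therefore defines a finite measure $\mathrm{d}\phi$ on $(0,1)$ with
\begin{equation}\label{eq:mixture}
  \phi(s)=\int\III_{\{s>\epsilon\}}\dd{\phi(\epsilon)},
  \qquad
  \sum_j\phi(p_j)=\int\left|\Gamma^\epsilon(p)\right|\dd{\phi(\epsilon)}.
\end{equation}

Criteria are usually specified for all sizes of the label space at once.
A \emph{stable loss} is a sequence $(L_K)_{K\ge2}$, where $L_K$ is a loss for $K$ labels and
\[
  L_{K+1}((p,0),y)=L_K(p,y)
  \qquad\text{for all $p\in[0,1]^K$ and $y\le K$}.
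\]
In words, a false label that is rejected at every level does not affect the loss.
By \eqref{eq:part}, all $L_K$ have the same $\phi$ and $\psi$.
We call a stable loss additive if every $L_K$ is.
A \emph{stable criterion} is a non-empty set of stable losses.
Every criterion in Table~\ref{tab:criteria} is stable.

\section{Idealised Setting}
\label{sec:idealised}

Let $\Delta$ be the simplex of probability vectors on $\mathbf{Y}$,
let $\Delta^\circ$ consist of those with all coordinates positive,
and let $u:=(1/K,\ldots,1/K)$.
A \emph{problem} is a probability distribution $Q$ on $\mathbf{X}\times\mathbf{Y}$,
where $\mathbf{X}$ is a finite set of objects, each of positive probability.
Elements of $\mathbf{X}\times\mathbf{Y}$ are \emph{examples}.
We define $q(x)\in\Delta$ by $q_y(x):=Q(y\mid x)$.

The following definitions are those of \cite{VNFPG}, with the word ``idealised'' omitted.
A \emph{conformity measure} is a function $A:\mathbf{X}\times\mathbf{Y}\to\mathbb{R}$,
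and its values are \emph{scores}.
Its p-values are
\[
  p_A(x,y,\tau):=Q\{A<A(x,y)\}+\tau Q\{A=A(x,y)\},
\]
and they form a vector $p_A(x,\tau)\in[0,1]^K$.
Probabilities and expectations refer to $(x,y)\sim Q$ and an independent $\tau$ uniform on $[0,1]$.
The property of \emph{validity} says that $p_A(x,y,\tau)$ is then uniform on $[0,1]$.
The \emph{risk} of $A$ is
\[
  \Risk_L(A):=\Expect L(p_A(x,\tau),y)=\Expect\ip{q(x)}{L(p_A(x,\tau))}.
\]
We let $\mathcal{O}(C)$ be the set of conformity measures that are \emph{optimal} for a criterion $C$,
meaning that they minimise $\Risk_L$ for every $L\in C$.

The \emph{conditional probability conformity measure} is $\CP(x,y):=q_y(x)$.
A conformity measure $A$ is a \emph{refinement} (of $\CP$) if $\CP(z)<\CP(z')$ implies $A(z)<A(z')$,
and $\mathcal{R}(\CP)$ is the set of all refinements.
A criterion is:
\begin{itemize}
\item \emph{weakly probabilistic} if in every problem some refinement is optimal;
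\item \emph{probabilistic} if in every problem $\CP$ is optimal;
\item \emph{strongly probabilistic} if in every problem every refinement is optimal.
\end{itemize}
For a stable criterion, ``every problem'' includes every $K\ge2$; otherwise $K$ is fixed.

By a \emph{law} we mean a Borel probability measure $\mu$ on $\Delta$. Set
\[
  h_t(q):=\sum_y q_y\III_{\{q_y<t\}},
  \qquad
  F_\mu(t):=\int h_t\dd{\mu}.
\]
Thus $F_\mu$ is the left-continuous distribution function of $q_y$ when $q\sim\mu$ and $y\sim q$.
We apply $F_\mu$ and its right limit to vectors coordinatewise, writing $F_\mu(q)$ and $F_\mu(q+)$.
If $\mu$ is the law of $q(x)$ in a problem $Q$, we write $F_Q$ for $F_\mu$.
Then $p_{\CP}(x,\tau)=(1-\tau)F_Q(q(x))+\tau F_Q(q(x)+)$, and every refinement $A$ satisfies
\begin{equation}\label{eq:sandwich}
  F_Q(q_y(x))\le p_A(x,y,\tau)\le F_Q(q_y(x)+).
\end{equation}

The \emph{threshold} at level $\epsilon$ is $t_Q(\epsilon):=\min\{t\mid F_Q(t+)>\epsilon\}$.
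As a function of $\epsilon$ it takes finitely many values, all positive.
For a nondecreasing generator $\phi$, put
\begin{align*}
  \rho(q,\Gamma,t)&:=\sum_{y\in\Gamma}(1-q_y/t)^+ +\sum_{y\notin\Gamma}(q_y/t-1)^+,\\
  d_Q(q,p)&:=\int\rho\bigl(q,\Gamma^\epsilon(p),t_Q(\epsilon)\bigr)\dd{\phi(\epsilon)}.
\end{align*}
The nonnegative number $d_Q(q,p)$ measures how far the prediction sets of $p$ are
from those obtained by thresholding $q$.

\section{Stable Probabilistic Criteria of Efficiency}
\label{sec:probabilistic}

\begin{theorem}\label{thm:main}
  The following properties of a stable criterion $C$ are equivalent:
  \begin{itemize}
  \item[(a)] $C$ is weakly probabilistic;
  \item[(b)] $C$ is strongly probabilistic;
  \item[(c)] every loss in $C$ is additive and has a nondecreasing generator.
  \end{itemize}
  Moreover, $\mathcal{O}(C)=\mathcal{R}(\CP)$ in every problem if and only if (c) holds
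  and there is no non-empty open subinterval of $(0,1)$ on which all these generators are constant.
\end{theorem}

The generator of S and OF is $\phi(s)=s$,
and the generators of N and OE are the functions $\III_{\{s>\epsilon\}}$, $\epsilon\in(0,1)$.
These cases give Theorem~1 of \cite{VNFPG}.
By \eqref{eq:mixture} and validity,
the risk for any stable probabilistic loss is a mixture over $\epsilon$ of expected sizes of prediction sets,
plus a term that does not depend on the conformity measure.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Clearly (b) implies (a), and (c) implies (b) by Lemma~\ref{lem:regret} below.
  Assume (a), and let $(L_K)\in C$ and $K\ge2$.
  The loss $L_{K+1}$ is weakly probabilistic and has at least three labels.
  By Theorem~\ref{thm:rigid} below, its generator is nondecreasing
  and its remainder vanishes at all points $(p,0)$.
  Stability now gives \eqref{eq:additive} for $L_K$ on the whole cube, which proves (c).

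  The equality $\mathcal{O}(C)=\mathcal{R}(\CP)$ for all problems implies (b),
  so we may assume (c) from now on.
  Suppose all generators are constant on an open interval $I$.
  Take a problem whose conditional probabilities are positive and distinct
  and whose examples have probabilities less than $|I|/4$.
  There are two examples, adjacent in the order given by $\CP$, whose p-values lie in $I$ for all $\tau$.
  Exchange their scores.
  Their p-values stay in $I$ and no other p-value changes, so the sums $\sum_j\phi(p_j)$ are unchanged.
  By validity, so are the risks.
  This gives an optimal conformity measure that is not a refinement.

  Now suppose there is no such interval, and let $A$ be optimal in a problem $Q$.
  By Lemma~\ref{lem:regret}, the levels $\epsilon$ for which
  $\rho(q(x),\Gamma^\epsilon(p_A(x,\tau)),t_Q(\epsilon))=0$ almost surely are dense in $(0,1)$.
  Choose a countable dense set of them.
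  For almost all $\tau$, all examples, and all $\epsilon$ in this set,
  \begin{align*}
    \epsilon<p_A(x,y,\tau)&\Longrightarrow q_y(x)\ge t_Q(\epsilon)\Longrightarrow F_Q(q_y(x)+)>\epsilon,\\
    \epsilon\ge p_A(x,y,\tau)&\Longrightarrow q_y(x)\le t_Q(\epsilon)\Longrightarrow F_Q(q_y(x))\le\epsilon.
  \end{align*}
  Hence \eqref{eq:sandwich} holds for almost all $\tau$.
  If $q_y(x)<q_{y'}(x')$, it follows that
  \[
    p_A(x,y,\tau)\le F_Q(q_{y'}(x'))\le p_A(x',y',\tau)
  \]
  for almost all $\tau$.
  The last expression is strictly increasing in $\tau$, since $(x',y')$ has positive probability.
  So $p_A(x,y,\tau)<p_A(x',y',\tau)$ for some $\tau$, which forces $A(x,y)<A(x',y')$.
  Thus $A$ is a refinement.
\end{proof}

The lemma used above is the Neyman--Pearson argument of \cite{VNFPG}, written as an identity.

\begin{lemma}\label{lem:regret}
  Let $L$ be additive with a nondecreasing generator. For every problem $Q$ and conformity measure $A$,
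  \[
    \Risk_L(A)-\Risk_L(\CP)=\Expect d_Q(q(x),p_A(x,\tau)).
  \]
  If $A$ is a refinement, then $d_Q(q(x),p_A(x,\tau))=0$ for all $x$ and $\tau$.
\end{lemma}

\begin{proof}
  Fix $\epsilon$, and write $t=t_Q(\epsilon)$ and $\Gamma_A=\Gamma^\epsilon(p_A(x,\tau))$.
  If $A$ is a refinement, \eqref{eq:sandwich} shows that $\Gamma_A$ contains all labels with $q_y(x)>t$
  and none with $q_y(x)<t$. So $\rho(q(x),\Gamma_A,t)=0$, which is the second statement.
  In general,
  \[
    \rho(q,\Gamma,t)=|\Gamma|-\frac1t\sum_{y\in\Gamma}q_y+\sum_y(q_y/t-1)^+,
  \]
  and validity gives $\Expect\sum_{y\in\Gamma_A}q_y(x)=1-\epsilon$ for every $A$.
  Therefore $\Expect|\Gamma_A|-\Expect|\Gamma_{\CP}|=\Expect\rho(q(x),\Gamma_A,t)$.
  Integrate with respect to $\mathrm{d}\phi$ and use \eqref{eq:mixture}.
  The expectations of the other two terms in \eqref{eq:additive} do not depend on $A$.
\end{proof}

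\begin{remark}
  The logarithmic criterion of \cite{Vovk2026} is unbounded.
  Its truncations $\sum_{j\ne y}\ln\max(p_j/\delta,1)$, $\delta>0$, satisfy (c),
  and the optimality of $\CP$ for the criterion itself follows by monotone convergence as $\delta\to0$,
  after the constant $(K-1)\ln(1/\delta)$ is subtracted.
\end{remark}

\section{Criteria of Efficiency for a Fixed Label Space}
\label{sec:fixed}

From now on $K$ is fixed, and we set $\theta:=1-1/K$.
At most $K-1$ coordinates of a probability vector are below $1/K$, and so
\begin{equation}\label{eq:theta}
  F_\mu(t+)\le(K-1)t<\theta\qquad\text{for $0\le t<1/K$}.
\end{equation}
Consequently, a refinement gives some label of $x$ a p-value below $\theta$ unless $q(x)=u$.
Some systems of p-values are thus never output by $\CP$,
and a probabilistic loss need not be additive on the whole cube.
The relevant region is
\[
  D:=\bigl\{p\in(0,1)^K\bigm|
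  \text{$p_y<F_\mu(q_y)$ for all $y$, for some law $\mu$ and $q\in\Delta^\circ$}\bigr\}.
\]
Let $\overline D$ be its closure.

\begin{theorem}\label{thm:rigid}
  Suppose that $L$ is probabilistic, or that $K\ge3$ and $L$ is weakly probabilistic.
  Then the generator of $L$ is nondecreasing and its remainder vanishes on $\overline D$.
  The set $\overline D$ contains every $p\in[0,1]^K$ satisfying at least one of the conditions
  \begin{equation}\label{eq:regions}
    \sum_y p_y\le K/2,\qquad \max_y p_y\le\theta,\qquad \min_y p_y=0.
  \end{equation}
\end{theorem}

The next theorem says exactly how much freedom is left outside $\overline D$.

\begin{theorem}\label{thm:fixed}
  A loss is probabilistic if and only if its generator is nondecreasing
  and its remainder satisfies, for every problem $Q$:
  \begin{itemize}
  \item[(i)] $\ip{q}{R(p)}\ge-d_Q(q,p)$ for all $q\in\Delta$ and $p\in[0,1]^K$;
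  \item[(ii)] $\ip{q(x)}{R(p_A(x,\tau))}=0$ almost surely for $A=\CP$.
  \end{itemize}
  It is strongly probabilistic if and only if, in addition, (ii) holds for every refinement $A$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}.
For set losses and for prior losses the conditions simplify.
In the next two proofs, $Q_0$ is the problem with a single object $x$ and $q(x)=u$.
In that problem $\CP$ outputs $(\tau,\ldots,\tau)$ and all thresholds equal $1/K$.

\begin{corollary}\label{cor:set}
  A set loss at level $\epsilon$ is probabilistic if and only if
  \[
    \lambda(\Gamma,y)=a|\Gamma|+b\III_{\{y\in\Gamma\}}+c_y+r_y\III_{\{\Gamma=\mathbf{Y}\}},
  \]
  where $a\ge0$ and
  \[
    \begin{cases}
      r=0 & \text{if $\epsilon<\theta$},\\
      \sum_y r_y=0\text{ and }\max_y r_y-\min_y r_y\le Ka & \text{if $\epsilon\ge\theta$}.
    \end{cases}
  \]
  All these losses are strongly probabilistic.
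  If $K\ge3$ and $\epsilon<\theta$, no other set loss is even weakly probabilistic.
\end{corollary}

\begin{proof}
  By \eqref{eq:part}, $\phi(s)=a\III_{\{s>\epsilon\}}$ and $\psi(s)=b\III_{\{s>\epsilon\}}$ for some $a$ and $b$,
  and $R$ is a set loss.
  Under either hypothesis of Theorem~\ref{thm:rigid}, $a\ge0$,
  and the points $\sum_{j\in\Gamma}e_j$ show that $R$ vanishes for $\Gamma\ne\mathbf{Y}$.
  Let $r$ be its value for $\Gamma=\mathbf{Y}$.
  If $\epsilon<\theta$, the point $(\theta,\ldots,\theta)$ gives $r=0$,
  and the converse follows from Lemma~\ref{lem:regret}.

  Let $\epsilon\ge\theta$, and apply Theorem~\ref{thm:fixed} to $Q_0$.
  Condition (ii) gives $\sum_y r_y=0$.
  Condition (i) with $p=(1,\ldots,1)$ and $q=u+(e_j-e_k)/K$ then gives $r_k-r_j\le Ka$.
  Conversely, assume these constraints and let $Q$ be any problem.
  By \eqref{eq:theta}, $t_Q(\epsilon)\ge1/K$, and so
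  \[
    \ip{q}{r}=\ip{q-u}{r}\ge-Ka\sum_y(1/K-q_y)^+\ge-a\rho(q,\mathbf{Y},t_Q(\epsilon)).
  \]
  This is (i).
  A refinement can output $\mathbf{Y}$ only when $q(x)=u$, so (ii) holds for all refinements.
\end{proof}

\begin{corollary}\label{cor:prior}
  A prior loss is probabilistic if and only if its generator is nondecreasing,
  $R\ge0$, and $R(p_{\CP}(x,\tau))=0$ almost surely in every problem.
  It is strongly probabilistic if and only if it equals $c+\sum_j\phi(p_j)$ with $\phi$ nondecreasing.
  It satisfies $\mathcal{O}(L)=\mathcal{R}(\CP)$ in every problem
  if and only if it has this form with $\phi$ strictly increasing.
\end{corollary}

\begin{proof}
  Here $\psi=0$, the $c_y$ are equal, and $R$ is prior.
  Since $d_{Q_0}(u,p)=0$, condition (i) for all problems is equivalent to $R\ge0$.
  This proves the first statement.
  For the second, take $n$ equiprobable objects with $q(x)=u$.
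  Every conformity measure is then a refinement.
  By choosing distinct scores we can give one object the p-values $(k_y-1+\tau)/(nK)$,
  for any distinct $k_1,\ldots,k_K\in\{1,\ldots,nK\}$.
  So (ii) for all refinements makes $R$ vanish on a dense set,
  and hence everywhere by continuity on cells.
  The converse follows from Lemma~\ref{lem:regret}.
  The third statement follows from the last two paragraphs of the proof of Theorem~\ref{thm:main},
  which apply to each fixed $K$.
\end{proof}

Here are some consequences, and examples showing that the hypotheses matter:
\begin{itemize}
\item
  Let $K\ge3$ and $\epsilon<2/3$.
  The loss $g(|\Gamma|)$ is weakly probabilistic only if $g$ is affine on $\{0,\ldots,K\}$.
  This excludes M, E, the indicator of a non-singleton, $|\Gamma|^2$, and $\ln(1+|\Gamma|)$,
  at each such level separately.
  The weighted size $\sum_{j\in\Gamma}w_j$ is excluded unless all weights are equal.
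\item
  By Corollary~\ref{cor:prior} and \eqref{eq:theta}, the loss
  \[
    \sum_j p_j+\Bigl(\min_j p_j-\theta\Bigr)^+\Bigl(\max_j p_j-\min_j p_j\Bigr)
  \]
  is probabilistic but neither additive nor strongly probabilistic.
  So Theorem~\ref{thm:main} fails without stability.
\item
  For $K=2$ the U criterion is weakly probabilistic (\cite{VNFPG}, Corollary~1),
  and its remainder is $\min(p_1,p_2)$.
  So the condition $K\ge3$ in Theorem~\ref{thm:rigid} cannot be removed.
\end{itemize}

\section{Proofs of Theorems~\ref{thm:rigid} and~\ref{thm:fixed}}
\label{sec:proofs}

We write $p[j\to s]$ for $p$ with its $j$th coordinate replaced by $s$, and
\[
  \partial_j^{s,s'}L(p):=L(p[j\to s'])-L(p[j\to s])\in\mathbb{R}^K.
\]
Two elementary facts will be used repeatedly.

First, if $\mu_n\to\mu$ weakly, the corresponding distributions of $q_y$ converge weakly.
Hence $\liminf F_{\mu_n}(t)\ge F_\mu(t)$ for all $t$,
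and both $F_{\mu_n}(t)$ and $F_{\mu_n}(t+)$ tend to $F_\mu(t)$ at continuity points of $F_\mu$.

Second, $D$ is open and symmetric,
and decreasing coordinates while keeping them positive does not lead out of $D$.
Because the intervals defining the cells are closed on the right,
each $p\in\overline D$ is a limit of points of $D$ interior to the cell of $p$:
decrease the positive coordinates slightly and replace the zeros by sufficiently small positive numbers.
So an identity between losses extends from a dense subset of $D$ to $\overline D$.
In the same way, identities and inequalities extend from a dense subset of the cube to the cube.

\subsection{Auxiliary lemmas}

Call a law, and its function $F_\mu$, \emph{smooth} if the law is equivalent to the uniform law on $\Delta$.
Smooth laws form a convex and weakly dense set.
A smooth $F$ is an increasing homeomorphism of $[0,1]$.
Along a segment $F_r=(1-r)F_0+rF_1$ of smooth functions, $F_r^{-1}(s)$ is continuous in $r$.

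\begin{lemma}\label{lem:D}
  (a) For $0<t_1<\cdots<t_m<1$, the vectors $(F(t_1),\ldots,F(t_m))$ with $F$ smooth
  form an open subset of $\mathbb{R}^m$.
  (b) $D=\{F(q)\mid F\text{ smooth},\ q\in\Delta^\circ\}$.
  (c) $D$ contains all $p\in(0,1)^K$ with $\sum_y p_y<K/2$.
  The set $\overline D$ contains the three regions \eqref{eq:regions}
  and the points $F_\mu(q)$ for all laws $\mu$ and all $q\in\Delta$.
\end{lemma}

\begin{proof}
  (a) The set is convex.
  Suppose the point given by $\mu$ is not interior.
  Then there is $v\ne0$ such that $\mu$ maximises the integral of $H:=\sum_i v_ih_{t_i}$ over smooth laws.
  Let $c$ be the maximum.
  A smooth law can put almost all its mass on any set of positive volume, so $H\le c$ almost everywhere.
  Since $\int H\dd{\mu}=c$, we get $H=c$ almost everywhere.
  Now $H(q)=\sum_y g(q_y)q_y$, where $g(t):=\sum_i v_i\III_{\{t<t_i\}}$.
  On each open piece into which the hyperplanes $q_y=t_i$ cut $\Delta^\circ$,
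  the coefficients $g(q_y)$ are constant, and so they all equal $c$.
  As $q_1$ ranges over a dense subset of $(0,1)$, the function $g$ has no jumps.
  Thus $v=0$, a contradiction.

  (b) If $F$ is smooth and $q\in\Delta^\circ$,
  part (a) gives a smooth function that is larger than $F$ at every $q_y$. Hence $F(q)\in D$.
  Conversely, let $p\in D$.
  By density, there are a smooth $F_0$ and $q\in\Delta^\circ$ with $p_y<F_0(q_y)$ for all $y$,
  so that $\sum_y F_0^{-1}(p_y)<1$.
  A smooth law close to the point mass at $e_1$ gives $F_1(1/2)<\min_y p_y$,
  so that $\sum_y F_1^{-1}(p_y)>1$.
  Hence $F_r^{-1}(p)\in\Delta^\circ$ for some $r\in(0,1)$.

  (c) There is a random vector $U$ with coordinates uniform on $[0,1]$ and $\sum_y U_y=K/2$ (cf.\ \cite{GR}).
  To obtain it, take $W$ uniform on $[0,1]$ and concatenate pairs $(W,1-W)$
  and, for odd $K$, one triple $(W,\{W+1/2\},1-\{2W\})$, where braces denote fractional parts.
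  Let $p\in(0,1)^K$ have average coordinate $m<1/2$.
  For small $\delta>0$, let $\mu$ be the law of $(1/K+\delta(U_y-1/2))_y$
  and let $q_y:=1/K+\delta(p_y-m)$.
  As $\delta\to0$, $F_\mu(q_y)\to\min(1,p_y+1/2-m)>p_y$.
  So $p\in D$, which also deals with the first region.

  For the second region, let $\mu$ be the point mass at $u+\delta(Ke_1-\sum_j e_j)$ and let $q=u$.
  Then $F_\mu(q_y)=\theta-(K-1)\delta$ for all $y$.
  For the third, take $q\in\Delta^\circ$ with $q_y>1/K$ for all $y\ne1$,
  and mix the point mass at $u$ and the uniform law with weights $1-\delta$ and $\delta$.
  Then $F_\mu(q_1)>0$ and $F_\mu(q_y)\ge1-\delta$ for $y\ne1$.
  In both cases let $\delta\to0$.

  Finally, either $F_\mu(q)$ has a zero coordinate,
  or $q\in\Delta^\circ$ and $(1-\delta)F_\mu(q)\in D$ for all $\delta\in(0,1)$.
\end{proof}

The next lemma turns optimality into inequalities between values of the loss.

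\begin{lemma}\label{lem:exchange}
  Let $F=F_\mu$, let $q^1,\ldots,q^n\in\Delta^\circ$, and let $p^1,\ldots,p^n$ be regular.
  Assume one of the following:
  \begin{itemize}
  \item[(a)] $L$ is weakly probabilistic, the $nK$ numbers $q^i_y$ are distinct continuity points of $F$,
    and $p^i=F(q^i)$;
  \item[(b)] $L$ is probabilistic, $\mu$ is smooth or finitely supported,
    and each $p^i$ is either $F(q^i)$ or $F(q^i+)$.
  \end{itemize}
  Let $w_1,\ldots,w_n>0$, and assign mass $w_iq^i_y$ to position $(i,y)$.
  If the array $(\tilde p^i_y)$ is obtained from $(p^i_y)$ by permuting entries among positions of equal mass, then
  \[
    \sum_i w_i\ip{q^i}{L(\tilde p^i)-L(p^i)}\ge0.
  \]
\end{lemma}

\begin{proof}
  For large $m$, form a problem with objects $x_1,\ldots,x_n$,
  where $x_i$ has probability $w_i/m$ and $q(x_i)=q^i$.
  Give the remaining probability to objects whose vectors $q(x)$ have a finitely supported law $\mu_m$,
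  where $\mu_m\to\mu$ weakly.

  In case (a), choose $\mu_m$ so that all conditional probabilities in the problem are distinct.
  All refinements then give the same p-values, so $A_m:=\CP$ is optimal.

  In case (b), take $\mu_m=\mu$ if $\mu$ is finitely supported.
  Split each object $x$ into $m$ equiprobable copies $x^{(1)},\ldots,x^{(m)}$ with the same $q(x)$.
  Put $A_m(x^{(k)},y):=q_y(x)+k\eta$, where $\eta>0$ is so small that $A_m$ is a refinement.
  Then
  \[
    p_{A_m}(x^{(k)},\tau)=p_{\CP}\bigl(x,(k-1+\tau)/m\bigr).
  \]
  So $A_m$ has the same risk as $\CP$ and is optimal.
  Let $x_i$ now denote the first copy of $x_i$ if $p^i=F(q^i)$, and the last copy otherwise.

  In both cases the probabilities of the $x_i$ are proportional to the $w_i$,
  and $p_{A_m}(x_i,\tau)\to p^i$ uniformly in $\tau$.
  Apply the given permutation to the scores $A_m(x_i,y)$.
  Scores move only between examples of equal probability, so the distribution of the score is unchanged.
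  The p-values of these examples are therefore permuted in the same way, and all others are unchanged.
  The risk cannot decrease.
  Divide its increment by the constant of proportionality and let $m\to\infty$,
  using the continuity of $L$ at regular points.
\end{proof}

Consider in particular two pairs $(q,p)$ and $(q',p')$ as in the lemma,
with weights $1/q_j$ and $1/q'_k$.
Exchanging $s:=p_j$ and $s':=p'_k$ gives
\begin{equation}\label{eq:swap}
  \frac{1}{q_j}\ip{q}{\partial_j^{s,s'}L(p)}
  \ge
  \frac{1}{q'_k}\ip{q'}{\partial_k^{s,s'}L(p')}.
\end{equation}
By letting $F$ jump at $q_j=q'_k$, we will obtain from this the equality
\begin{equation}\label{eq:equal}
  \ip{q}{\partial_j^{s,s'}L(p)}=\ip{q'}{\partial_k^{s,s'}L(p')}.
\end{equation}

\begin{lemma}\label{lem:equal}
  Let $K\ge3$, let $L$ be weakly probabilistic, and let $F$ be smooth.
  Let $\bar q,\bar q'\in\Delta^\circ$ satisfy $\bar q_j=\bar q'_k$,
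  with no other coincidence among their $2K$ coordinates.
  Then \eqref{eq:equal} holds for all $(q,q',p,p',s,s')$ in a neighbourhood of
  $(\bar q,\bar q',F(\bar q),F(\bar q'),F(\bar q_j),F(\bar q_j))$
  such that $q,q'\in\Delta$, $q_j=q'_k$, and the four points at which $L$ is evaluated are regular.
\end{lemma}

\begin{proof}
  We may assume $s<s'$.
  Let $T=(t_1,\ldots,t_{2K-1})$ list the distinct coordinates of $q$ and $q'$, with $t_1=q_j$,
  and let $\bar T$ be the corresponding list for $\bar q$ and $\bar q'$.
  Let $f$ list the corresponding coordinates of $p[j\to s]$ and $p'[k\to s]$.
  By Lemma~\ref{lem:D}(a), there are finitely many smooth functions
  whose values at $\bar T$ are the vertices of a simplex with $F(\bar T)$ in its interior.
  These values depend continuously on the list.
  Taking mixtures, we find a neighbourhood $N$ of $F(\bar T)$ such that,
  for all $T$ near $\bar T$, every point of $N$ equals $F_\nu(T)$ for some smooth $\nu$.

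  Since $K\ge3$, there is $b\in\Delta^\circ$ with $b_1=t_1$ and no other coordinate in $T$.
  Put $\gamma:=(s'-s)/t_1$.
  If the neighbourhood in the statement is small enough,
  the vector with coordinates $(f_i-\gamma h_{t_i}(b))/(1-\gamma)$ lies in $N$,
  and so equals $F_\nu(T)$ for a smooth $\nu$.
  Let $\mu$ be the mixture of $\nu$ and the point mass at $b$ with weights $1-\gamma$ and $\gamma$.
  Then $F_\mu(T)=f$.
  The function $F_\mu$ has finitely many jumps, jumps from $s$ to $s'$ at $t_1$,
  and is continuous at the other $t_i$.

  Perturb $q$ and $q'$ within $\Delta^\circ$ so that $q_j<t_1<q'_k$.
  Lemma~\ref{lem:exchange}(a) applies to the perturbed vectors,
  and their images under $F_\mu$ tend to $p[j\to s]$ and $p'[k\to s']$ as the perturbation tends to zero.
  In the limit, \eqref{eq:swap} gives ``$\ge$'' in \eqref{eq:equal}.
  Perturbing so that $q'_k<t_1<q_j$ gives ``$\le$''.
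\end{proof}

\subsection{Proof of Theorem~\protect\ref{thm:rigid}}

The statement about \eqref{eq:regions} is part of Lemma~\ref{lem:D}(c).
We will show that $L$ coincides on $\overline D$ with some additive loss.
That loss must be $L^0$, because $\overline D$ contains the points $se_1$ used in \eqref{eq:part}.

\subsubsection*{Three or more labels}

Fix distinct positive numbers $a_2,\ldots,a_K\notin J$ with sum less than $1/2$,
and put $z(s):=(s,a_2,\ldots,a_K)$.
By Lemma~\ref{lem:D}(c), $z(s)\in D$ for all $s\in(0,1)$.
Define
\begin{gather*}
  \tilde\phi(s):=L(z(s),2),\qquad\tilde\psi(s):=L(z(s),1)-\tilde\phi(s),\\
  \tilde R(p,y):=L(p,y)-\sum_j\tilde\phi(p_j)-\tilde\psi(p_y).
\end{gather*}
When $q_j=q'_k$, an additive loss contributes equally to both sides of \eqref{eq:equal}.
So the conclusion of Lemma~\ref{lem:equal} holds for the loss $\tilde R$.
We have to show that the vector $\tilde R(p)$ is constant on $\overline D$.

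Fix $s\in(0,1)\setminus\{a_2,\ldots,a_K\}$; we allow $s\in J$.
A \emph{test pair} is a pair $(p,j)$ such that $p\in D$ has distinct coordinates,
$p_j=s$, and no other coordinate is in $J$.
It is \emph{flat} if $\partial_j^{s_1,s_2}\tilde R(p)=0$ for all $s_1,s_2\notin J$ near $s$.
Two test pairs are \emph{disjoint} if $s$ is the only number occurring as a coordinate in both.
For smooth $F$, let $P_F$ be the set of test pairs of the form $(F(q),j)$, $q\in\Delta^\circ$.
By Lemma~\ref{lem:D}(b), every test pair lies in some $P_F$.
The slice $\{q\in\Delta^\circ\mid q_j=F^{-1}(s)\}$ has dimension $K-2\ge1$.
Choosing a point of it outside finitely many hyperplanes,
we see that $P_F$ contains a test pair disjoint from any finitely many given ones.

We claim that all test pairs are flat.
Take two disjoint pairs $(F(\bar q),j)$ and $(F(\bar q'),k)$ in $P_F$,
and let $(p,j)$ and $(p',k)$ be test pairs sufficiently close to them.
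If $(p',k)$ is flat, Lemma~\ref{lem:equal} gives
$\ip{q}{\partial_j^{s_1,s_2}\tilde R(p)}=0$ for all $s_1,s_2\notin J$ near $s$ and all $q\in\Delta$ near $\bar q$.
(For each such $q$ there is a $q'$ near $\bar q'$ with $q'_k=q_j$.)
These vectors $q$ span $\mathbb{R}^K$, so $(p,j)$ is flat.
By symmetry, $(p,j)$ is flat if and only if $(p',k)$ is.

Comparing two pairs in $P_F$ with a third that is disjoint from both,
we see that either all pairs in $P_F$ are flat or none is.
Along a segment $F_r$ of smooth functions, which alternative holds is locally constant in $r$.
Indeed, every pair in $P_{F_{r_0}}$ is a limit of pairs in $P_{F_r}$ as $r\to r_0$,
by the continuity of $F_r^{-1}(s)$, and the previous paragraph applies.
So the same alternative holds for all smooth $F$, and it suffices to find one flat pair.

Consider the test pair $(z(s),1)$, and let $v:=\partial_1^{s_1,s_2}\tilde R(z(s))$ with $s_1,s_2\notin J$ near $s$.
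The definitions of $\tilde\phi$ and $\tilde\psi$ give $v_1=v_2=0$.
Apply Lemma~\ref{lem:equal} to this pair and a disjoint one in the same $P_F$,
fixing $q'$ and varying $q$ with $q_1$ fixed.
The value of $\ip{q}{v}$ does not change, so $v_2=\cdots=v_K$.
Thus $v=0$, and the claim is proved.

Now take a line parallel to a coordinate axis
whose other $K-1$ coordinates are distinct and outside $J$.
It meets $D$ in an interval, possibly empty.
By the claim, $\tilde R$ is constant on the regular points near each point of this interval,
except possibly where the moving coordinate equals some $a_y$ or one of the fixed coordinates.
These finitely many exceptional points are regular, so $\tilde R$ is continuous at them.
Hence $\tilde R$ is constant on the regular points of the interval.

Given two regular points of $D$, each with distinct coordinates,
choose a third such point whose coordinates are smaller than all of theirs.
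It can be reached from each of the two, within $D$, by lowering one coordinate at a time along such lines.
So $\tilde R$ is constant on a dense subset of $D$, and therefore on $\overline D$.

\subsubsection*{Two labels}

Now $K=2$ and $L$ is probabilistic.
For $0<t\le1/2$ we have $h_t+h_{1-t}\le1$:
if $\min_y q_y<t$, both terms equal $\min_y q_y$, and otherwise $h_t(q)=0$.
Together with Lemma~\ref{lem:D}(c), this gives $D=\{p\in(0,1)^2\mid p_1+p_2<1\}$.

Let $F=F_\mu$ with $\mu$ finitely supported.
Call $p$ a \emph{corner} of $q\in\Delta^\circ$ if $p_y\in\{F(q_y),F(q_y+)\}$ for $y=1,2$.
Each corner equals $F(q)$, or $F(q+)$,
or $F(q\pm\eta(e_1-e_2))$ for one choice of sign and all small $\eta>0$.
By Lemma~\ref{lem:exchange}(b), letting $\eta\to0$ where needed,
\eqref{eq:swap} holds for all regular corners $p$ of $q$ and $p'$ of $q'$.
Using it in both directions, we obtain \eqref{eq:equal}
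for $q_j=q'_k$, $s=F(q_j)$, and $s'=F(q_j+)$, provided all corners are regular.

Put $M:=L(\cdot,1)+L(\cdot,2)$ and $H:=L(\cdot,1)-L(\cdot,2)$, so that
\[
  2\ip{(t,1-t)}{L}=M+(2t-1)H.
\]
Let $(s,r)\in D$ be regular, with $s<r$.
Let $\mu$ give mass $s/t'$ to $(t',1-t')$, mass $r-s$ to $u$, and the rest to $e_1$.
This is possible for $t'<1/2$ near $1/2$, and $F$ jumps from $s$ to $r$ at $1/2$.
With $q=q'=u$, \eqref{eq:equal} gives
\[
  M(r,s)-M(s,s)=M(r,r)-M(s,r)=M(s,r)-M(s,s).
\]
Hence $M(p)=m(p_1)+m(p_2)$ on $\overline D$, where $m(s):=M(s,s)/2$.

Next take a square $[s,s+h]\times[r,r+h]\subseteq D$ with regular vertices and $s+h\le r$.
For $t'<t<1/2$ near $1/2$, let $\mu$ give mass $s/t'$ to $(t',1-t')$,
mass $h/t$ to $q:=(t,1-t)$, mass $r-s-h$ to $u$, and the rest to $e_1$.
The corners of $q$ are the vertices of the rectangle $[s,s+h]\times[r,r+h(1-t)/t]$.
They are regular and lie in $D$, so the terms involving $M$ cancel in \eqref{eq:equal}.
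Taking $q'=q$ and $j=k=1$ shows that the \emph{mixed difference} of $H$
(the alternating sum of its values at the four vertices) is zero.
Taking $q'=(1-t,t)$, $k=3-j$, and $p'=(p_2,p_1)$ shows that
$H^*(p):=H(p_1,p_2)+H(p_2,p_1)$ has the same value at all four vertices.
Letting $t\to1/2$, we get both conclusions for the square.

Any two regular points of $D$ above the diagonal are joined by a chain of sides of such squares.
So $H^*$ is constant on these points,
and by symmetry and continuity $H^*=2H(0,0)$ on $\overline D$.
It follows that the mixed difference of $H$ also vanishes on the mirror images of our squares,
and on the squares $[s,s+h]^2\subseteq D$.
Choose $h$ so that no multiple of $h$ is in $J$, and sum over the squares of the grid with step $h$.
For $(ih,jh)\in D$ this gives
\[
  H(ih,jh)=H(ih,h)+H(h,jh)-H(h,h).
\]
Letting $h\to0$ and using $H^*=2H(0,0)$, we find that on $\overline D$
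\[
  H(p)=H(0,0)+\chi(p_1)-\chi(p_2),\qquad\text{where }\chi(s):=H(s,0)-H(0,0).
\]
Thus $L(p,y)=\sum_j(m(p_j)-\chi(p_j))/2+\chi(p_y)\pm H(0,0)/2$ on $\overline D$,
with the sign depending only on $y$.
This is an additive loss.

\subsubsection*{Monotonicity of the generator}

Let $K\ge2$ and $s_0\in(0,1)$.
Choose a smooth $F$ and $\bar q\in\Delta^\circ$ with $F(\bar q_1)=s_0$; then $F(\bar q)$ lies in the open set $D$.
Apply \eqref{eq:swap} with $j=k=1$ to vectors $q,q'$ near $\bar q$
that satisfy $q_1<q'_1$ and the assumptions of Lemma~\ref{lem:exchange}(a).
Since $L=L^0$ on $D$, we get
\[
  \bigl(\phi(s')-\phi(s)\bigr)\bigl(1/q_1-1/q'_1\bigr)\ge0,
  \qquad s=F(q_1),\quad s'=F(q'_1).
\]
So $\phi(s)\le\phi(s')$ for a dense set of pairs $s<s'$ near $s_0$,
and by left-continuity for all such pairs.
Hence $\phi$ is nondecreasing on $(0,1)$, and on $[0,1]$ by continuity at the endpoints.
\qed

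\subsection{Proof of Theorem~\protect\ref{thm:fixed}}

If $\phi$ is nondecreasing, Lemma~\ref{lem:regret} gives
\[
  \Risk_L(A)=\Risk_{L^0}(\CP)
  +\Expect\Bigl(d_Q(q(x),p_A(x,\tau))+\ip{q(x)}{R(p_A(x,\tau))}\Bigr).
\]
Under (i) the expectation is nonnegative, and it is zero for a refinement satisfying (ii).
This proves sufficiency in both statements.
From now on let $L$ be probabilistic.
By Theorem~\ref{thm:rigid}, $\phi$ is nondecreasing and $R=0$ on $\overline D$.

\subsubsection*{Necessity of (i)}

Let $F$ be smooth, let $G:=F^{-1}$, and for $s\in(0,1)$ put
\[
  b(s):=\Bigl(G(s),\frac{1-G(s)}{K-1},\ldots,\frac{1-G(s)}{K-1}\Bigr)\in\Delta^\circ.
\]
The point $F(b(s))$ lies in $D$ and has first coordinate $s$.
It is regular for all $s$ outside a finite set $J'$.
Take $q\in\Delta^\circ$ with $F(q)$ regular, and $p\in((0,1)\setminus J')^K$.
For each $y$ choose a monotone sequence
\[
  F(q_y)=s_{y,0},\ s_{y,1},\ \ldots,\ s_{y,n}=p_y,
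  \qquad s_{y,i}\notin J'\text{ for }i\ge1.
\]
Apply Lemma~\ref{lem:exchange}(b) to the vector $q$, with weight $1$,
and the vectors $b(s_{y,i})$, $i\ge1$, with weights $q_y/G(s_{y,i})$.
Label $y$ of $q$ and label $1$ of each $b(s_{y,i})$ have the same mass $q_y$.
Permute their p-values cyclically,
so that the former receives $p_y$ and the latter receives $s_{y,i-1}$.

The points $F(b(s_{y,i}))$ lie in a compact subset of $D$ that does not depend on the sequences.
So, if the steps are small enough, the modified points also lie in $D$, where $R=0$.
The terms involving $\psi$ cancel, and the lemma gives
\[
  \ip{q}{R(p)}
  +\sum_y\sum_{i=1}^n\Bigl(1-\frac{q_y}{G(s_{y,i})}\Bigr)\bigl(\phi(s_{y,i})-\phi(s_{y,i-1})\bigr)\ge0.
\]
As the steps tend to zero, the inner sum tends to
\[
  \int_{[F(q_y),p_y)}(1-q_y/G)\dd{\phi}
  \qquad\text{or}\qquad
  \int_{[p_y,F(q_y))}(q_y/G-1)\dd{\phi},
\]
according to the order of $p_y$ and $F(q_y)$.
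In either case this is the integral of the $y$th term of $\rho$.
Therefore, for Lebesgue almost all $(q,p)$,
\begin{equation}\label{eq:smooth}
  \ip{q}{R(p)}+\int\rho\bigl(q,\Gamma^\epsilon(p),F^{-1}(\epsilon)\bigr)\dd{\phi(\epsilon)}\ge0.
\end{equation}

Now let $Q$ be a problem. We approximate it by smooth laws in three steps.
Mix the law of $q(x)$ with the point mass at $e_1$, giving the latter weight $1/n$.
Spread each atom uniformly over its $n^{-2}$-neighbourhood in $\Delta$.
Then mix in the uniform law with weight $n^{-2}$.
For each $t\in(0,1)$ other than the conditional probabilities of $Q$,
the resulting smooth functions satisfy
\[
  F_n(t)=(1-1/n)F_Q(t)+O(n^{-2}).
\]
If such a $t$ is less than $t_Q(\epsilon)$, then $F_Q(t)\le\epsilon$, and so $F_n(t)<\epsilon$ for large $n$.
If it is greater, then $F_Q(t)>\epsilon$, and so $F_n(t)>\epsilon$ for large $n$.
Hence $F_n^{-1}(\epsilon)\to t_Q(\epsilon)$ for every $\epsilon\in(0,1)$.

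For $p\in(0,1)^K$, the integrand in \eqref{eq:smooth} with $F=F_n$
is at most $K+1/F_n^{-1}(\min_y p_y)$, which is bounded in $n$.
Dominated convergence gives (i) for almost all $(q,p)$.
Both sides of (i) are continuous on the product of $\Delta$ with any cell,
so (i) holds everywhere.

\subsubsection*{Necessity of (ii)}

Fix $Q$. Let $A=\CP$, or let $A$ be any refinement if $L$ is strongly probabilistic.
By (i) and Lemma~\ref{lem:regret}, $\ip{q(x)}{R(p_A(x,\tau))}\ge0$.
It suffices to show that its expectation is at most zero.

Let $Q_n$ be obtained by splitting each object into $n$ equiprobable copies.
Let the copies inherit the scores of $A$.
This changes neither p-values nor risks, and $A$ is optimal in $Q_n$ by our assumption on $L$.
For each copy $x$ choose $q'(x)\in\Delta$ with $|q'_y(x)-q_y(x)|\le1/n$ for all $y$,
in such a way that all numbers $q'_y(x)$ are distinct and $B_n(x,y):=q'_y(x)$ is a refinement in $Q_n$.
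By Lemma~\ref{lem:regret}, $A$ and $B_n$ have the same risk for $L^0$.
Hence, in $Q_n$,
\begin{equation}\label{eq:compare}
  \Expect\ip{q(x)}{R(p_A(x,\tau))}\le\Expect\ip{q(x)}{R(p_{B_n}(x,\tau))},
\end{equation}
and the left-hand side does not depend on $n$.

Let $Q'_n$ be $Q_n$ with the conditional probabilities replaced by $q'(x)$.
Each coordinate of $p_{B_n}(x,\tau)$ is within $(K+1)/n$
of the corresponding coordinate of $F_{Q'_n}(q'(x))$,
and the latter point is in $\overline D$ by Lemma~\ref{lem:D}(c).
Fix a small $\gamma>0$.
On the event that all coordinates of $p_{B_n}(x,\tau)$ are at distance at least $\gamma$ from $J$,
we have $R(p_{B_n}(x,\tau))\to0$ uniformly, by compactness and continuity at regular points.

Labels with $q_y(x)=0$ have p-value $0$, by \eqref{eq:sandwich}.
Validity therefore bounds the probability of the complementary event by $2\gamma|J|/q_*$,
where $q_*$ is the least positive conditional probability in $Q$.
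Since $R$ is bounded and $\gamma$ is arbitrary,
the right-hand side of \eqref{eq:compare} tends to zero.
\qed

\section{Criteria of Efficiency for Label-conditional Prediction}
\label{sec:lc}

In this section we consider only problems in which every label has positive probability,
and the p-values are
\[
  p_A(x,y,\tau):=Q\bigl(A<A(x,y)\bigm|y\bigr)+\tau Q\bigl(A=A(x,y)\bigm|y\bigr),
\]
where $Q(\cdot\mid y)$ is the distribution of an example given that its label is $y$.
Validity now holds conditionally on the label.
A \emph{label-conditional refinement} has to preserve the strict inequalities of $\CP$
only between examples with the same label.
With these changes, the definitions of Section~\ref{sec:idealised}
give the notions of \emph{label-conditionally probabilistic} and
\emph{label-conditionally strongly probabilistic} losses.
Theorem~5 of \cite{VNFPG} states that, in this setting,
the optimal conformity measures for each of S, N, OF, and OE
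are exactly the label-conditional refinements.
Here the characterisation holds on the whole cube for every fixed $K\ge2$.

\begin{theorem}\label{thm:lc}
  A loss is label-conditionally probabilistic if and only if
  \[
    L(p,y)=\sum_{j\in\mathbf{Y}}\phi_j(p_j)+\psi_y(p_y)
  \]
  for some functions $\psi_1,\ldots,\psi_K$ and nondecreasing functions $\phi_1,\ldots,\phi_K$.
  Every such loss is label-conditionally strongly probabilistic.
\end{theorem}

\begin{proof}
  By the theorem just quoted, a label-conditional refinement minimises
  $\sum_j\Prob(p_A(x,j,\tau)>\epsilon)$ for every $\epsilon$.
  The $j$th term depends only on $A(\cdot,j)$, so each term is minimised.
  Suppose $L$ has the stated form.
  For $y\ne j$, $\phi_j(s)$ differs from $L(se_j,y)$ by a constant,
  so $\phi_j-\phi_j(0)$ has a representation as in \eqref{eq:mixture}.
  Hence each $\Expect\phi_j(p_A(x,j,\tau))$ is minimised.
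  The expectation of $\psi_y(p_y)$ does not depend on $A$, by conditional validity.
  So $L$ is label-conditionally strongly probabilistic.

  Conversely, let $L$ be label-conditionally probabilistic.
  Fix $q\in\Delta^\circ$ and put $f:=\ip{q}{L}$.
  A \emph{copula} is a probability measure on $[0,1]^K$ with uniform marginals;
  $f$ is continuous almost everywhere with respect to each copula.
  Let $V$ be a random vector with finitely many values and $\sum_y V_y=0$.
  Put $g_y(v,\tau):=\Prob(V_y<v_y)+\tau\Prob(V_y=v_y)$.
  The distribution $\kappa_V$ of $g(V,\tau)$, with $\tau$ independent of $V$, is a copula.

  We show that $\kappa_V$ minimises $\int f\dd{\kappa}$ over all copulas $\kappa$.
  Draw independent copies $V^1,V^2,\ldots$ of $V$ and independent points $U^1,U^2,\ldots$ from $\kappa$.
  For large $n$, take equiprobable objects $x_1,\ldots,x_n$ with $q(x_i)=q+V^i/n$,
  and put $A(x_i,y):=U^i_y$.
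  Given any label, each object has probability $(1+O(1/n))/n$.
  By the law of large numbers and the Glivenko--Cantelli theorem,
  almost surely the distributions of $p_{\CP}(x,\tau)$ and $p_A(x,\tau)$
  converge weakly to $\kappa_V$ and $\kappa$, respectively.
  The optimality of $\CP$ gives $\int f\dd{\kappa_V}\le\int f\dd{\kappa}$.

  Every $p\in(0,1)^K$ is in the support of some $\kappa_V$.
  Indeed, let $W$ be uniform on $(0,1)$ and $V_y:=|\Gamma^W(p)|/K-\III_{\{p_y>W\}}$.
  Then
  \[
    \Prob(V_y<0)=p_y-\min_j p_j,\qquad
    \Prob(V_y=0)=\Prob(V=0)=1+\min_j p_j-\max_j p_j.
  \]
  So $g(0,\tau)=p$ for $\tau=\min_j p_j/\Prob(V=0)$.

  Let $p,p'\in(0,1)^K$ be regular, and let $j\in\mathbf{Y}$.
  Averaging two minimisers, we get a minimiser $\kappa$ with both points in its support.
  Let $\alpha$ and $\alpha'$ be $\kappa$ conditioned on small neighbourhoods of $p$ and $p'$.
  Draw a point from each and exchange their $j$th coordinates;
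  let $\beta$ and $\beta'$ be the resulting distributions.
  For small $\eta>0$, $\kappa+\eta(\beta+\beta'-\alpha-\alpha')$ is a copula.
  Shrinking the neighbourhoods, we obtain
  \[
    f(p[j\to p'_j])+f(p'[j\to p_j])\ge f(p)+f(p').
  \]
  The same inequality for the two exchanged points shows that equality holds.
  By continuity on cells it holds for all $p,p'\in[0,1]^K$.
  Since $q\in\Delta^\circ$ was arbitrary,
  \[
    L(p)=L(0)+\sum_j\ell_j(p_j),\qquad\text{where }\ell_j(s):=L(se_j)-L(0)\in\mathbb{R}^K.
  \]

  Finally, fix $j$, numbers $s<s'$ in $(0,1)\setminus J$, and $q,q'\in\Delta^\circ$ with $q_j<q'_j$.
  Take three objects whose positive conditional probabilities of $j$
  lie below, between, and above $q_j$ and $q'_j$,
  and whose probabilities given label $j$ are $s$, $s'-s$, and $1-s'$.
  Add objects $x$ and $x'$ with vectors $q$ and $q'$ such that $Q(x,j)=Q(x',j)\to0$.
  The p-values that $\CP$ gives to $(x,j)$ and $(x',j)$ tend to $s$ and $s'$.
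  Exchanging the scores of these two examples gives, in the limit,
  \[
    \ip{q}{v}/q_j\ge\ip{q'}{v}/q'_j,\qquad\text{where }v:=\ell_j(s')-\ell_j(s).
  \]
  By continuity and symmetry, equality holds when $q_j=q'_j$.
  So all coordinates $v_y$ with $y\ne j$ have a common value $a$.
  The inequality then reads $a/q_j\ge a/q'_j$, so $a\ge0$.
  As $\ell_j(0)=0$, continuity on cells shows that all coordinates of $\ell_j$ other than the $j$th
  equal one nondecreasing function $\phi_j$.
  It remains to set $\psi_y(s):=L(se_y,y)-\phi_y(s)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Among stable criteria, the requirement of being probabilistic leaves one substantive choice:
how to weight the significance levels at which expected size is measured.
Label-conditional prediction also allows these weights to depend on the label.
The following cases are not settled here:
\begin{itemize}
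\item
  Weakly probabilistic losses for a fixed label space.
  In general we have only the necessary condition of Theorem~\ref{thm:rigid} for $K\ge3$,
  and that condition fails for $K=2$.
\item
  Unbounded losses, and criteria that are not averages, such as the median size of the prediction set.
\item
  Regression, where one may expect the sum over labels in \eqref{eq:additive} to become an integral.
\item
  Criteria for conformal e-prediction, such as those discussed in \cite{Vovk2026}.
\end{itemize}

\end{document}
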